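\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,enumerate,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{algorithm}{Algorithm}
\newenvironment{Proof}{{\noindent\it Proof.}\quad}{\hfill $\square$\par}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\biboptions{square,comma,sort&compress,numbers}

\begin{document}
\begin{frontmatter}
\title{Space-and-time-synchronized arrival at a faster target using constant-speed steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a planar vehicle of constant speed can meet a whole interval of deadlines along one fixed path relative to a target whose smooth motion is known. This is impossible if the target is always slower. With a sufficient turn rate, it is possible near every strictly feasible deadline at which the target is faster. For a faster target of constant velocity and a turn-rate limit $\omega$, we show that the arrival times along a path form a translated set of subsums, and we determine which series occur. We also find the longest interval that one path can serve, when the goal lies strictly inside the reachable cone at a distance $L$ that is large compared with the turning radius $\rho$. It is shorter than the window of an unconstrained vehicle of the same speed by $(K/\omega)\log_2(L/\rho)+O(1/\omega)$, with an explicit constant $K$. If the paths may differ by $h\le\rho$, the same formula holds with $\min\{L/\rho,\rho/h\}$ inside the logarithm. The design extends to the simultaneous arrival of several vehicles.
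\end{abstract}
\end{frontmatter}

\section{Introduction}
Tracking and formation tasks usually come with two requirements, a route and a deadline. Wang, Chen and Zhang \cite{WCZ} asked that the two be set independently, and called this the synchronization of space and time. The vehicle must reach a given position relative to a moving target at a prescribed instant, and its path relative to the target must not depend on that instant. Their design relies on the tangential acceleration as a second input. Many missiles and fixed-wing aircraft have little or no such input, which leads to our question.

\emph{Synchronization without a throttle:} Can a vehicle of constant speed meet an interval of deadlines along a single relative path? A count of inputs suggests that it cannot, since the only input is already spent on holding the path. For a stationary target the arrival time is indeed length divided by speed. We show that the answer changes when the target is faster than the vehicle. The same equations describe flight in a uniform wind stronger than the airspeed, and the relative path is then the ground track.

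Two lines of earlier work are relevant.

\emph{Timing at constant speed:} Impact-time guidance \cite{JLT} meets a deadline by bending the trajectory. Recent designs treat curvature limits in distributed simultaneous arrival \cite{Xiao}, fleets in uniform wind \cite{Feurgard}, and timing by guiding vector fields \cite{Ryzhov}. In these works the path is chosen according to the deadline, and \cite{Ryzhov} starts from the premise that this is forced when speed is not an input.

\emph{Faster targets and strong winds:} A faster target admits two collision courses, a fact used in guidance against high-speed targets \cite{PG}. Caponio, Javaloyes and S\'anchez \cite{CJS} developed the geometry of navigation in strong wind. They attach to an admissible direction a least and a greatest travel time per unit length, and these agree on the boundary of the cone of admissible directions. This is the closest earlier work, and the two-valued structure used below is the one described there. Intermediate travel times are easily obtained if the vehicle may slow down or its heading may jump. We know of no result on the times available along a fixed path when the speed is constant and the turn rate is bounded.

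\emph{Contributions of this work:}
\begin{enumerate}[(i)]
\item For a known smooth target motion, the relative path determines the arrival time if the target is always slower. Near any strictly feasible deadline at which the target is faster, one path serves an interval of deadlines, provided the turn-rate limit is large enough (Theorem \ref{T1}).
\item For a faster target of constant velocity and a given turn-rate limit, the arrival times along a path are, up to translation, the subsums of a series $\sum d_j$ with $\sum\sqrt{d_j}<\infty$. Every such series occurs (Theorem \ref{T2}).
\item In the same setting, for a distant goal strictly inside the reachable cone, one path serves all feasible deadlines apart from a logarithmic loss. We determine the least possible loss up to a bounded term, uniformly in the tolerance allowed between paths (Theorem \ref{T3}).
\item The construction gives simultaneous arrival of several such vehicles on paths that are fixed before the deadline is chosen (Section \ref{S4}).
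\end{enumerate}

\emph{Notation:} We write $e(\theta)=(\cos\theta,\sin\theta)$. The Euclidean norm is $\|\cdot\|$, the supremum norm is $\|\cdot\|_\infty$, and $\perp$ denotes rotation by $\pi/2$. The length of an interval $I$ is $|I|$. Angles are taken modulo $2\pi$, and $1/0=\infty$.

\section{Formulation of the constant-speed synchronization problem}
Let $p$ be the position of the vehicle relative to the target. In terms of the range $R$ and line-of-sight angle $q$ of \cite{WCZ}, $p=-Re(q)$. The vehicle has constant speed $V>0$, heading $\theta$ and lateral acceleration $u_\theta$. The target has a known velocity $w(t)$ of class $C^\infty$. With no tangential input and no disturbance, the model of \cite{WCZ} reads
\begin{equation}\label{model}
\dot p=Ve(\theta)-w(t),\qquad \dot\theta=u_\theta/V .
\end{equation}
An initial state $(p_0,\theta_0)$ and a goal $p_f$ are given.

\begin{definition}
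A motion with arrival time $T>0$ is a solution of \eqref{model} on $[0,T]$ with Lipschitz heading, $(p,\theta)(0)=(p_0,\theta_0)$ and $p(T)=p_f$. It is $\omega$-admissible if $|\dot\theta|\le\omega$ almost everywhere. Two motions $p,\tilde p$ are $h$-close if $\|p(t)-\tilde p(\sigma(t))\|\le h$ for all $t$, for some increasing homeomorphism $\sigma$ between their time intervals. They have the same path if they are $0$-close.
\end{definition}

A family of motions \emph{serves} an interval if every point of the interval is the arrival time of a member.

\begin{problem}\label{P1}
(Synchronization without a throttle) When does a family of motions with the same path serve an interval of positive length?
\end{problem}

\subsection{Speed threshold}
Integration of \eqref{model} shows that every arrival time satisfies
\begin{equation}\label{feas}
\Big\|p_f-p_0+\int_0^Tw\dd t\Big\|\le VT .
\end{equation}
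We call $T$ \emph{strictly feasible} if this inequality is strict.

\begin{theorem}\label{T1}
Consider system \eqref{model}.

(i) If $\|w(t)\|<V$ for all $t$, two motions with the same path coincide. If moreover $w$ is constant with norm $W$, the arrival times $T_1\le T_2$ of two $h$-close $\omega$-admissible motions satisfy
\begin{equation}\label{slow}
\frac{T_2-T_1}{T_2}\le \frac{V+W}{(V-W)^2}\,\omega h .
\end{equation}

(ii) If $T$ is strictly feasible and $\|w(T)\|>V$, every neighbourhood of $T$ contains an interval of positive length that is served, for some finite $\omega$, by $\omega$-admissible motions with the same path.
\end{theorem}

\begin{Proof}
See \ref{AppA}.
\end{Proof}

\begin{remark}
The count of inputs fails at the \emph{critical headings}, defined by $e(\theta)\cdot w=V$. There the relative velocity is perpendicular to the velocity of the vehicle, so the lateral acceleration acts along the relative path. A slower target has no critical headings. A faster target has two.
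\end{remark}

\subsection{Distance-driven kinematic modelling}\label{S22}
From here to the end of Section \ref{S5}, the target has constant velocity $w=(-W,0)$ with $W>V$. Put
\[
\nu=V/W,\qquad b=\sqrt{1-\nu^2},\qquad \theta_*=\arccos(-\nu),\qquad \rho=V/\omega .
\]
The critical headings are $\pm\theta_*$. In derivations and proofs we choose units with $W=\omega=1$, and write $p-p_0=(x,y)$ and $p_f-p_0=(X,y_f)$.

Since $\dot x=1+\nu\cos\theta>0$, we can use a distance as the independent variable, as is done with the range in \cite{WCZ}. We use $x$, and replace $\theta$ by the angle $E$ given by
\begin{equation}\label{kepler}
\cos E=\frac{\nu+\cos\theta}{1+\nu\cos\theta},\qquad \sin E=\frac{b\sin\theta}{1+\nu\cos\theta}.
\end{equation}
This is the classical passage from the true to the eccentric anomaly. It is a diffeomorphism of the circle that sends $\pm\theta_*$ to $\pm\pi/2$. It satisfies $\mathrm dE/\mathrm d\theta=b/(1+\nu\cos\theta)$ and $(1-\nu\cos E)(1+\nu\cos\theta)=b^2$. Hence \eqref{model} and the turn-rate limit become
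\begin{equation}\label{dist}
\frac{\mathrm dy}{\mathrm dx}=\frac\nu b\sin E,\qquad
\frac{\mathrm dt}{\mathrm dx}=\frac{1-\nu\cos E}{b^2},\qquad
\Big|\frac{\mathrm dE}{\mathrm dx}\Big|\le k(E):=\frac{(1-\nu\cos E)^2}{b^3}.
\end{equation}
We identify a motion with the function $E$ on $[0,X]$, and put $Y(x)=\int_0^x\sin E$ and $Z=\int_0^X\cos E$. Then
\begin{equation}\label{YZ}
y(x)=\frac\nu b\,Y(x),\qquad T=\frac{X-\nu Z}{b^2}.
\end{equation}
Thus the path fixes $\sin E$, while the arrival time depends on $\cos E$. The \emph{mirror} $E\mapsto\pi-E$ preserves the first and reverses the sign of the second.

\section{Synchronized steering design}
\begin{problem}\label{P2}
(Largest synchronized window) For a given $\omega$, which sets of arrival times can one path have, and how long an interval can such a set contain?
\end{problem}

The design is assembled from one manoeuvre.

\begin{definition}
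Let $z>0$ and $|\psi|<\pi/2$. In the cell $\mathcal C(z,\psi)$, the angle $E$ decreases from $\pi/2$ to $\psi$ at the largest rate allowed by \eqref{dist}, cruises at $\psi$, and returns to $\pi/2$ at the largest rate. The length of the cruise is chosen so that $\int\cos E\dd x=z$. If
\[
z<z_*(\psi):=2\int_\psi^{\pi/2}\frac{\cos E}{k(E)}\dd E ,
\]
there is no cruise, and $E$ turns back at the angle $\psi'>\psi$ with $z_*(\psi')=z$.
\end{definition}

The number $z_*(\psi')$ is at least a constant multiple of $(\pi/2-\psi')^2$. So a cell has length $O(z+\sqrt z)$ in $x$, uniformly for $\psi$ in a compact subset of $(-\pi/2,\pi/2)$. The mirror of a cell is also admissible, because $k(\pi-E)\ge k(E)$ when $\cos E\ge0$. It has the same path and the same end headings, and it lasts longer by $2\nu z/b^2$.

\begin{algorithm}\label{Alg}
A deadline $T_d$ is met on a fixed path as follows.
\begin{enumerate}[(i)]
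\item Turn from $\theta_0$ to $\theta_*$ and append cells of sizes $z_1,\ z_2=z_1/2,\ z_3=z_1/4,\dots$. Their total length is finite. Let $T_0$ be the duration of the whole trajectory and $d_j=2\nu z_j/b^2$.
\item For $T_d\in[T_0,T_0+2d_1]$, take a binary expansion $T_d-T_0=\sum_j\beta_jd_j$ with $\beta_j\in\{0,1\}$.
\item Fly cell $j$ if $\beta_j=0$, and its mirror if $\beta_j=1$.
\end{enumerate}
\end{algorithm}

We first show that such mirroring is the only source of different arrival times. We then tune the cells and prove that the result is optimal up to a bounded term.

\subsection{Arrival times along a fixed path}
\begin{theorem}\label{T2}
Let the target have constant velocity with $W>V$, and let $\omega>0$.

(i) Given an $\omega$-admissible motion, the arrival times of all $\omega$-admissible motions with the same path form a set
\begin{equation}\label{subsum}
\mathcal T=\Big\{T_0+\sum_j\beta_jd_j:\ \beta_j\in\{0,1\}\Big\},
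\end{equation}
where $(d_j)$ is an empty, finite or infinite sequence of positive numbers with $\sum_j\sqrt{d_j}<\infty$.

(ii) Every nonempty sequence with these properties occurs in this way, for suitable $T_0$ and boundary data.
\end{theorem}

\begin{Proof}
See \ref{AppB}.
\end{Proof}

\begin{remark}
The subsums of a convergent infinite series of positive terms form a finite union of intervals, a Cantor set, or a Cantorval \cite{GN,NS}. Standard examples are $d_j=2^{-j}$, $d_j=3^{-j}$, and $\frac34,\frac24,\frac3{16},\frac2{16},\dots$, respectively. By Theorem \ref{T2}, all three types occur as sets of arrival times.
\end{remark}

\begin{remark}
The proof shows that an infinite $\mathcal T$ needs infinitely many excursions from a critical heading. Their lengths tend to zero, so all but finitely many contain a reversal of the turn. Infinitely many reversals are therefore unavoidable for exact synchronization with a faster target of constant velocity. It also follows that $\mathcal T$ is finite for a regular path that is analytic up to its ends. This includes the reference paths of \cite[Theorem 1]{WCZ}.
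\end{remark}

\subsection{Optimal path design}
Write $p_f-p_0=Le(\phi)$. By \eqref{dist}, the goal can be reached only if $|\phi|\le\arcsin\nu$. We assume that the inequality is strict and, by symmetry, that $\phi\ge0$. The solutions of \eqref{feas} form the \emph{free window} $[T_-,T_+]$, where
\[
T_\pm=\frac{L}{W\cos\phi\mp\sqrt{V^2-W^2\sin^2\phi}} .
\]
The time $T_-$ belongs to the constant heading $\theta_c=\phi+\arcsin(\nu^{-1}\sin\phi)\in[0,\theta_*)$. Define
\begin{equation}\label{K}
\alpha=\theta_*-\theta_c,\qquad K=\frac{4\nu(\alpha-\sin\alpha)}{\nu+\cos\theta_c}.
\end{equation}
Let $\Lambda(h)$ be the supremum of the lengths of the intervals served by families of pairwise $h$-close $\omega$-admissible motions. Exact synchronization is the case $h=0$.

\begin{theorem}\label{T3}
Let the target have constant velocity, with $0<\nu<1$ and $0\le\phi<\arcsin\nu$. There is a constant $C=C(\nu,\phi)$ such that, for all $\omega>0$, $L\ge C\rho$, $0\le h\le\rho$ and $\theta_0$,
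\begin{equation}\label{main}
\left|\,T_+-T_--\Lambda(h)-\frac K\omega\log_2\min\Big\{\frac L\rho,\frac\rho h\Big\}\right|\le\frac C\omega .
\end{equation}
Moreover, one family of pairwise $h$-close $\omega$-admissible motions serves $[T_-+D,\,T_+-D]$, where
\begin{equation}\label{D}
D=\frac{K}{2\omega}\log_2\min\Big\{\frac L\rho,\frac\rho h\Big\}+\frac{C}{2\omega}.
\end{equation}
Its members stay within $C\rho\log_2(L/\rho)$ of the segment $[p_0,p_f]$, and they can all be given any prescribed terminal heading.
\end{theorem}

\begin{Proof}
Below, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $\nu$ and $\phi$, and may change from line to line. The number $X=L\cos\phi$ is large.

Let $E_0\in[0,\pi/2)$ correspond to $\theta_c$. The terminal condition is $Y(X)=X\sin E_0$, and $T_\pm=X(1\pm\nu\cos E_0)/b^2$. Put
\[
f(E)=\frac{\nu\,(1-\cos(E-E_0))}{b^2\cos E_0}\ge0 .
\]
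Expanding the cosine and using \eqref{YZ}, we obtain for every motion
\begin{equation}\label{loss}
T-T_-=\int_0^Xf(E)\dd x,\qquad T_+-T=\int_0^Xf(\pi-E)\dd x .
\end{equation}
Equation \eqref{kepler} gives
\[
1-\cos(E-E_0)=\frac{b^2(1-\cos(\theta-\theta_c))}{(1+\nu\cos\theta)(1+\nu\cos\theta_c)},
\]
and hence
\begin{equation}\label{losst}
f(E)\dd x=\frac{\nu}{\nu+\cos\theta_c}\,(1-\cos(\theta-\theta_c))\dd t .
\end{equation}
In particular, a turn at full rate between $\theta_*$ and $\theta_c$ contributes exactly $K/4$ to $\int f(E)\dd x$.

All paths are graphs over $[0,X]$ with slope at most $\nu/b$. Two motions are therefore $h$-close if $\|y-\tilde y\|_\infty\le h$, and $h$-close motions satisfy $\|y-\tilde y\|_\infty\le(1+\nu/b)h$. A constant factor in $h$ changes the logarithm in \eqref{main} by $O(1)$. So we may replace $h$-closeness by
\begin{equation}\label{close}
\|Y-\tilde Y\|_\infty\le\eps ,
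\end{equation}
and the minimum in \eqref{main} by $M=\min\{X,1/\eps\}$. We may also assume that $\eps$ is below a small constant. For larger $\eps$ the logarithm in \eqref{main} is bounded, $\Lambda\le T_+-T_-$, and a family built for a smaller tolerance can be used.

Steps 1 and 2 construct the family. Steps 3 and 4 show that no family does better.

\emph{Step 1.} A reference motion that reaches the goal.

Fix a compact neighbourhood $\Psi$ of $E_0$ in $(-\pi/2,\pi/2)$. Choose $s_0\in(0,1/2]$ so small that, for all $\psi\in\Psi$,
\begin{equation}\label{s0}
|\sin\psi|+s_0<1,\qquad s_0\le\sqrt{1-(|\sin\psi|+s_0)^2}\,\min k .
\end{equation}
Let $n=\lceil\log_2(256/(s_0^2\eps))\rceil$, with $n=\infty$ if $\eps=0$. For $Q>0$ and $\psi\in\Psi$, join the following pieces: a turn at full rate from $\theta_0$ to $\theta_*$; the $n$ cells
\[
\mathcal C(z_j,\psi),\qquad z_j=\frac{2^{-j}Q}{1-2^{-n}},\quad j=1,2,\dots;
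\]
and a turn at full rate to the terminal heading, if one is prescribed. The two end turns have bounded length, and $\sum z_j=Q$. When $n=\infty$, the cells have finite total length and $E\to\pi/2$ where they accumulate, so the concatenation obeys \eqref{dist}.

The increment of $(x,Y)$ over $\mathcal C(z,\psi)$ is continuous in $(z,\psi)$ and equals
\[
\frac{z}{\cos\psi}(1,\sin\psi)+O(\min\{1,\sqrt z\}).
\]
The map $(Q,\psi)\mapsto\xi=Q(1,\sin\psi)/\cos\psi$ is a homeomorphism from $(0,\infty)\times(-\pi/2,\pi/2)$ onto the cone $\xi_1>|\xi_2|$. Put $\xi_*=X(1,\sin E_0)$. For $\|\xi-\xi_*\|\le cX$, the total increment is $\xi+r(\xi)$ with $\|r(\xi)\|\le C\log X$. The function $r$ is continuous, since the series of errors converges uniformly. By Brouwer's theorem, $\xi\mapsto\xi_*-r(\xi)$ has a fixed point in the disc of radius $C\log X$ about $\xi_*$. This gives a motion that ends at $p_f$, with
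\begin{equation}\label{psi}
cX\le Q\le CX,\qquad |\psi-E_0|\le C\,\frac{\log X}{X}.
\end{equation}

We estimate $\int f(E)\dd x$ for this motion. The cruises contribute $O(X|\psi-E_0|^2)=O(1)$. The end turns and the cells with $z_j<1$ have bounded total length, and so contribute $O(1)$. At most $\min\{n,\log_2X+C\}\le\log_2M+C$ cells have $z_j\ge1$. By \eqref{losst}, the two turns of each of them contribute at most $K/2+C|\psi-E_0|$. Therefore \eqref{loss} and \eqref{psi} give
\[
T-T_-\le\tfrac K2\log_2M+C .
\]
By the second identity in \eqref{loss}, the motion with all cells mirrored satisfies the same bound for $T_+-T$. The part of the path outside the cruises has length $O(\log X)$, so \eqref{psi} also gives $|Y(x)-x\sin E_0|\le C\log X$ for all $x$.

\emph{Step 2.} Every deadline between these two arrival times is met.

By \eqref{YZ}, we must make the contribution of the cells to $Z$ take every value in $[-Q,Q]$. Mirroring yields all sums $\sum\sigma_jz_j$ with $\sigma_j=\pm1$. If $\eps=0$, these fill $[-Q,Q]$, and the path is the same for all of them.

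Let $\eps>0$. The sums are now the odd multiples of $z_n$ in $[-Q,Q]$, and the positive ones are those with $\sigma_1=1$. It suffices to modify the first cell, keeping $\cos E\ge0$, so that its integral of $\cos E$ takes every value in $[z_1-2z_n,z_1]$.

The cruise of this cell has length $\ell\ge Q/4$. Choose $\lambda\in[\sqrt\eps/2,\sqrt\eps]$ such that $\ell/(2\pi\lambda)$ is an integer. Measuring $x$ from the start of the cruise, replace the cruise by
\[
\sin E=\sin\psi+s\lambda\sin(x/\lambda),\qquad \cos E>0,\qquad 0\le s\le s_0 .
\]
By \eqref{s0}, this piece and its mirror are admissible. The end values of $E$ and $Y$ are unchanged. In between, $Y$ increases by $s\lambda^2(1-\cos(x/\lambda))\in[0,\eps]$, so all the resulting motions satisfy \eqref{close} pairwise. The function $G(u)=\sqrt{1-u^2}$ has $G''\le-1$. Hence for $s=s_0$ the integral of $\cos E=G(\sin E)$ has decreased by at least
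\[
\tfrac14s_0^2\lambda^2\ell\ge\tfrac1{64}s_0^2\eps Q\ge4\cdot2^{-n}Q\ge2z_n .
\]
Continuity in $s$ gives all intermediate values. This proves the statements about the family, and with them the lower bound on $\Lambda$.

\emph{Step 3.} Each long excursion costs $K$.

Take any family of admissible motions that satisfy \eqref{close} pairwise and serve $[T_1,T_2]$. Let $E$ and $E^*$ be members arriving at $T_1$ and $T_2$. Put $J=T_1-T_-$ and $J^*=T_+-T_2$. We must prove
\begin{equation}\label{goal}
J+J^*\ge K\log_2M-C .
\end{equation}
We may suppose that $J+J^*\le K\log_2M$. Then
\begin{equation}\label{apriori}
T_2-T_1\ge cX,\qquad \eps^{1/4}J\le C .
\end{equation}
For any member $\tilde E$, the function $g=\tilde Y-Y$ satisfies $|g|\le\eps$ and $|g''|\le2\max k$. Taylor's formula on intervals of length $\sqrt\eps$ gives
\begin{equation}\label{slope}
|\sin\tilde E-\sin E|=|g'|\le C_1\sqrt\eps,\qquad
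\big||\cos\tilde E|-|\cos E|\big|\le\eta:=(2C_1\sqrt\eps)^{1/2},
\end{equation}
with $C_1=2+\max k$. Since $\eps$ is small, $\eta\le\frac12\cos E_0$.

Call a component of $\{x\in[0,X]:\cos E(x)>\eta\}$ \emph{long} if its length is at least $4\pi$. Let $I_1,\dots,I_N$ be the long components, let $B$ be the rest of $[0,X]$, and let $S$ be the measure of $B$.

We have $f(E)\ge c$ wherever $\cos E\le\frac34\cos E_0$, and in particular wherever $\cos E\le\eta$. A component $I$ that is not long has an end at which $\cos E=\eta$. As $E$ is Lipschitz, $\cos E\le\frac34\cos E_0$ on a part of $I$ of length at least $\min\{|I|,c\}$. This is at least a fixed fraction of $|I|$. Hence
\begin{equation}\label{rest}
\int_Bf(E)\dd x\ge cS .
\end{equation}

At least $N-2$ long components have $\cos E=\eta$ at both ends. The motion $E$ spends a time at least $4\pi/(1+\nu)>2\alpha$ in each. Call the first and the last $\alpha$ units of this time the two \emph{ramps} of the component. Both critical headings are at circular distance at least $\alpha$ from $\theta_c$, and the heading at an end of the component is within $C\eta$ of one of them. At time $s\le\alpha$ from that end, the turn-rate limit therefore gives
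\[
1-\cos(\theta-\theta_c)\ge1-\cos(\alpha-s)-C\eta .
\]
By \eqref{losst}, the integral of $f(E)$ over a ramp is at least $K/4-C\eta$. Together with \eqref{loss} and \eqref{rest}, this yields
\[
J\ge(N-2)(K/2-C\eta)+cS .
\]
In particular $N\le CJ+2$, so $N\eta\le C$ by \eqref{apriori}.

On a ramp we have $\cos E>0$, and \eqref{slope} implies
\[
f(\pi-E^*)\ge\frac{\nu\,(1-|\cos E^*|\cos E_0-\sin E^*\sin E_0)}{b^2\cos E_0}\ge f(E)-C\eta .
\]
Ramps have bounded length, so $J^*\ge(N-2)(K/2-C\eta)$ as well. Adding the two estimates, we obtain
\begin{equation}\label{cost}
J+J^*\ge KN+cS-C .
\end{equation}

\emph{Step 4.} An interval of deadlines needs many long excursions.

Let $\tilde E$ be any member. By \eqref{slope}, $\cos\tilde E$ does not vanish on $I_j$, so it has a constant sign $\sigma_j$ there. Put $u=\sin E$ and $\tilde u=\sin\tilde E$. On $I_j$ we have $\cos E=G(u)$ and $\cos\tilde E=\sigma_jG(\tilde u)$.

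With a smooth cutoff, write $G=G_1+G_2$. Here $G_1$ is smooth on $[-1,1]$, while $G_2$ is H\"older continuous with exponent $1/2$ and vanishes within a fixed distance $2\delta$ of $\sin E_0$. For small $\eps$ we have $|\tilde u-u|\le\delta$. Thus $G_2(\tilde u)\ne G_2(u)$ only where $|u-\sin E_0|>\delta$, and there $f(E)\ge c$. By \eqref{loss}, \eqref{apriori} and \eqref{slope},
\[
\int_0^X|G_2(\tilde u)-G_2(u)|\dd x\le C\eps^{1/4}J\le C .
\]
Next, $G_1(\tilde u)-G_1(u)=ag'$, where $a=\int_0^1G_1'(u+s(\tilde u-u))\dd s$ satisfies $|a|+|a'|\le C$. Integration by parts gives
\[
\Big|\int_{I_j}ag'\dd x\Big|\le C\eps(1+|I_j|)\le C\eps|I_j| .
\]
Summing over $j$, and using $|\cos\tilde E|\le1$ on $B$, we find
\[
\Big|\tilde Z-\sum_{j=1}^N\sigma_j\int_{I_j}\cos E\dd x\Big|\le C(1+S+\eps X).
\]
There are $2^N$ sign patterns. The arrival times of the whole family are therefore covered by $2^N$ intervals of length $C(1+S)(1+\eps X)$. They must cover $[T_1,T_2]$, whose length is at least $cX$. Since $X/(1+\eps X)\ge M/2$,
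\[
N\ge\log_2M-\log_2(1+S)-C .
\]
Insert this in \eqref{cost}. The function $cS-K\log_2(1+S)$ is bounded below for $S\ge0$, and \eqref{goal} follows.
\end{Proof}

\begin{remark}
Formula \eqref{main} says that each binary digit of the deadline, down to the scale $1/\omega$, costs $K/\omega$ of the window. It has two consequences.
\begin{enumerate}[(i)]
\item For fixed boundary data the loss tends to zero as $\omega\to\infty$. Thus a single path serves any given compact subinterval of $(T_-,T_+)$ if the vehicle is agile enough. Against a slower target, \eqref{slow} shows that the window vanishes at $h=0$ for every $\omega$.
\item The logarithmic loss is not caused by exact path following alone. A tolerance $h\le\rho^2/L$ gains only $O(1/\omega)$ over $h=0$. A larger tolerance, up to $\rho$, gains $(K/\omega)\log_2(hL/\rho^2)+O(1/\omega)$. Any $h>0$ allows a design with finitely many cells.
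\end{enumerate}
\end{remark}

\section{Extension to simultaneous arrival of multiple vehicles}\label{S4}
Consider several vehicles and one target of constant velocity. Suppose that vehicle $i$ has its own speed $V_i<W$, turn-rate limit $\omega_i$ and goal $p_{f,i}$, and satisfies the assumptions of Theorem \ref{T3}. Give it the path constructed there with $h=0$, and let $D_i$ be given by \eqref{D}. Every common deadline
\[
T_d\in\Big[\max_i(T_{-,i}+D_i),\ \min_i(T_{+,i}-D_i)\Big]
\]
is then met by all vehicles, each of which needs only the number $T_d$ to run Algorithm \ref{Alg}. By \eqref{feas}, no choice of paths allows a common deadline outside $[\max_iT_{-,i},\min_iT_{+,i}]$.

Path $i$ lies within $C_i\rho_i\log_2(L_i/\rho_i)$ of the segment $[p_{0,i},p_{f,i}]$. If these neighbourhoods are disjoint, no two vehicles meet on their way to the goals, even if they are given different deadlines. The formation is attained at the instant $T_d$. It cannot be kept afterwards, because the vehicles are slower than the target.

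\section{Numerical examples}\label{S5}
The values in this section are rounded evaluations of the formulas above. For a head-on approach, $\phi=0$, the constant \eqref{K} equals $0.68$, $1.64$, $3.01$ and $4.27$ at $\nu=0.25$, $0.5$, $0.75$ and $0.9$.

For a complete design, take $V=50$ m/s and $W=100$ m/s, the initial speeds in the example of \cite{WCZ}. Let $\omega=1$ rad/s and $\theta_0=\theta_*=120^\circ$. Use cells with $\psi=0$ and delays $d_j=2^{7-j}$ s. The delay of a cell is $d=\frac43\int(\frac12+\cos\theta)\dd t$. A cell with $d>5.10$ s contains a cruise and lasts $d/2+1.64$ s. A smaller cell lasts $2a$, where $d=\frac43[a-\sin a+\sqrt3(1-\cos a)]$. Table \ref{Tab} lists the durations.

\begin{table}[h]
\centering\small
\caption{Durations of the cells and their mirrors, in seconds.}\label{Tab}
\begin{tabular}{lccccccccc}
\toprule
$j$&1&2&3&4&5&6&7&8&all $j\ge9$\\
\midrule
Cell&33.64&17.64&9.64&5.64&3.63&2.51&1.77&1.26&3.11\\
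Mirror&97.64&49.64&25.64&13.64&7.63&4.51&2.77&1.76&3.61\\
\bottomrule
\end{tabular}
\end{table}

The path has displacement $p_f-p_0\approx(10.71,\,1.15)$ km, for which the free window is $[72.7,\,213.0]$ s. It serves every deadline in $[T_0,\,T_0+128\text{ s}]$, where $T_0\approx78.8$ s. This is about $91\%$ of the free window. For example, the deadline $T_0+100$ s is met by mirroring cells 1, 2 and 5. The speed is 50 m/s throughout, and the lateral acceleration never exceeds 50 m/s$^2$.

\section{Conclusion}
Synchronization of space and time requires a throttle when the target is always slower than the vehicle, but steering alone can achieve it when the target is faster. For a faster target of constant velocity, we have described all sets of arrival times along a path. For distant goals strictly inside the reachable cone, we have also found the largest synchronized window up to a bounded term. The results assume known target motion and no disturbances. The size of the largest window against a manoeuvring target, and feedback designs that preserve it under disturbances, remain open.

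\appendix
\section{Proof of Theorem \ref{T1}}\label{AppA}
\emph{Step 1.} A slower target.

The relative velocity never vanishes, so a common path has a $C^1$ arclength parametrization $\gamma(s)$. A motion along it satisfies $\dot s>0$ and $\|\dot s\gamma'+w\|=V$. This equation has exactly one positive root, whence
\[
\frac{\mathrm dt}{\mathrm ds}=\Big(-\gamma'\cdot w+\sqrt{(\gamma'\cdot w)^2+V^2-\|w\|^2}\Big)^{-1},\qquad t(0)=0 .
\]
The right side is continuous in $(s,t)$ and locally Lipschitz in $t$. The solution, and hence the motion, is unique.

For \eqref{slow} we compare two close curves through the turning of one of them, in the spirit of the length inequality of Cohen-Steiner and Edelsbrunner \cite{CE}. Let $w$ be constant and put $P(\theta)=e(\theta)/(V-w\cdot e(\theta))$. Then $P(\theta)\cdot(Ve(\theta')-w)\le1$, with equality for $\theta'=\theta$, and
\[
\|P'(\theta)\|=\frac{\|Ve(\theta)-w\|}{(V-w\cdot e(\theta))^2}\le\frac{V+W}{(V-W)^2}.
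\]
Let $(p_1,\theta_1)$ and $(p_2,\theta_2)$ be the two motions, and let $\sigma:[0,T_2]\to[0,T_1]$ realize their closeness. The difference $\Delta=p_2-p_1\circ\sigma$ has bounded variation, vanishes at both ends, and satisfies $\|\Delta\|\le h$. In terms of Riemann--Stieltjes integrals,
\[
T_2-T_1\le\int_0^{T_2}P(\theta_2)\cdot\mathrm d\Delta=-\int_0^{T_2}\Delta\cdot P'(\theta_2)\,\dot\theta_2\dd t ,
\]
which gives \eqref{slow}.

\emph{Step 2.} A terminal arc against a faster target.

The assumptions of (ii) are open conditions on $T$. After an arbitrarily small change of $T$, either $w$ is constant near $T$ or $\dot w(T)\ne0$. We construct solutions of \eqref{model} that start at a common time $t_1<T$ with a common position and heading, trace the same arc, and have uniformly bounded turn rates. Their final times will fill an interval of positive length. This interval will shrink to $T$, and the arc to a point, as $t_1\to T$.

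If $w$ is constant near $T$, take the motions of Theorem \ref{T2}(ii) with $d_j=2^{-j}$, and shrink space and time by a common small factor. The proof of Theorem \ref{T2} does not use the present theorem.

Suppose that $\dot w(T)\ne0$. Near $T$, the two critical headings are smooth functions of time, and their unit vectors are linearly independent. So one of them, $\mathbf n(\tau)=e(\vartheta(\tau))$, satisfies $\mathbf n(T)\cdot\dot w(T)\ne0$. Define the arc on $[t_1,T]$ by
\[
\gamma'(\tau)=V\mathbf n(\tau)-w(\tau)=v(\tau)\,\mathbf n^\perp(\tau),\qquad v=-\mathbf n^\perp\cdot w .
\]
Here $v^2=\|w\|^2-V^2>0$. Apply the implicit function theorem to
\[
\mathbf n(\tau)\cdot w(t)=V\cos a ,
\]
with $\tau$ and $1-\cos a$ as parameters. Since $t=\tau$ is the solution for $a=0$, near $(\tau,a)=(T,0)$ we obtain
\[
t(\tau,a)=\tau+a^2F(\tau,a),
\]
where $F$ is smooth and does not vanish. At this time, the heading $\vartheta(\tau)+a$ produces the relative velocity $\mu\,\mathbf n^\perp(\tau)$, where
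\[
\mu=V\sin a-\mathbf n^\perp(\tau)\cdot w(t(\tau,a))=v(\tau)+Va+O(a^2).
\]
Thus $v/\mu=1+aU(\tau,a)$, where $U$ is smooth and $U(\tau,0)=-V/v\ne0$.

A small Lipschitz function $a(\tau)$ gives a solution of \eqref{model} along $\gamma$ whenever $\frac{\mathrm d}{\mathrm d\tau}t(\tau,a(\tau))=v/\mu$ almost everywhere. This condition is equivalent to
\[
a\,\big(a'-H(\tau,a)\big)=0,\qquad H=\frac{U-a\,\partial_\tau F}{2F+a\,\partial_aF},
\]
and $H$ is smooth with $H(T,0)\ne0$. For $\tau_0\in[t_1,T]$, take $a=0$ on $[t_1,\tau_0]$ and continue by $a'=H$ on $[\tau_0,T]$. If $t_1$ is close to $T$, these functions exist, are small, and give uniformly bounded turn rates. The final time $T+a(T)^2F(T,a(T))$ is continuous in $\tau_0$. It equals $T$ for $\tau_0=T$. It differs from $T$ for $\tau_0=t_1$, because $H$ has a fixed sign. So the final times fill an interval of positive length.

\emph{Step 3.} A common approach to the arc.

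Translate the arc so that it ends at $p_f$, and let $p_a$ be its first point. By strict feasibility, for $t_1$ close to $T$ the vector
\[
\xi_*=\frac1{Vt_1}\Big(p_a-p_0+\int_0^{t_1}w\dd t\Big)
\]
has norm less than one. We need a Lipschitz heading on $[0,t_1]$, with two prescribed end values, for which $e(\theta)$ has mean $\xi_*$.

Identify the plane with $\mathbb C$. For $|\xi|<1$, choose a real function $\theta_\xi(t)$, continuous in $(\xi,t)$, such that
\[
\exp(\mathrm i\theta_\xi(t))=\frac{\zeta+\xi}{1+\bar\xi\zeta},\qquad \zeta=\exp(2\pi\mathrm it/t_1).
\]
By the mean value property, this expression has mean $\xi$. On $[0,\delta]$ and $[t_1-\delta,t_1]$, replace $\theta_\xi$ by linear interpolation to fixed real representatives of the required end values. The mean becomes $\xi+r(\xi)$, where $r$ is continuous and $|r|\le4\delta/t_1$. For small $\delta$, Brouwer's theorem on a small closed disc about $\xi_*$ gives a solution of $\xi+r(\xi)=\xi_*$. This one approach, followed by the solutions of Step 2, proves (ii).

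\section{Proof of Theorem \ref{T2}}\label{AppB}
Let $E$ be the given motion. By \eqref{YZ}, a motion $\tilde E$ has the same path exactly when $\sin\tilde E=\sin E$ on $[0,X]$. Let $I_j$ be the components of $\{x\in[0,X]:\cos E(x)\ne0\}$. Outside them $\tilde E=E$. By continuity, on each $I_j$ either $\tilde E=E$ throughout or $\tilde E=\pi-E$ throughout. Call such a choice on $I_j$ \emph{allowed} if it obeys the rate bound in \eqref{dist} there and, when $0\in I_j$, has the prescribed initial heading.

Every combination of allowed choices is admissible. To see this, give the circle the length metric $|\mathrm dE|/k(E)$. The rate bound then says that $\tilde E$ is $1$-Lipschitz, and this holds on the closure of each $I_j$. If $x<x'$ do not lie in one component, let $a\le a'$ be the first and last zeros of $\cos E$ in $[x,x']$. The Lipschitz inequality holds for the pairs $(x,a)$ and $(a',x')$. It also holds for $(a,a')$, because $\tilde E=E$ at these two points. The triangle inequality gives it for $(x,x')$.

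Each component has at least one allowed choice, namely $E$. If it has two, then by \eqref{YZ} their durations differ by
\[
d_j=\frac{2\nu}{b^2}\int_{I_j}|\cos E|\dd x .
\]
Keep only these indices, and let $T_0$ be the arrival time obtained from the quickest allowed choice on every component. This proves \eqref{subsum}. Unless $I_j=[0,X]$, the Lipschitz function $\cos E$ vanishes at an end of $I_j$, and so $d_j\le(\nu/b^2)(\max k)|I_j|^2$. Since $\sum|I_j|\le X$, we obtain $\sum\sqrt{d_j}<\infty$.

Conversely, let $(d_j)$ be given. Take $\theta_0=\theta_*$ and join the cells $\mathcal C(z_j,0)$ with $z_j=b^2d_j/(2\nu)$. Their lengths are $O(z_j+\sqrt{z_j})$, so the total length $X$ is finite, and $E$ extends continuously by $E(X)=\pi/2$. Let $p_f$ be the end point. The components of $\{\cos E\ne0\}$ are the interiors of the cells, and both choices are allowed on each of them. The arrival times are therefore given by \eqref{subsum} with the prescribed sequence.

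\end{document}
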